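# How much exact loss evaluations can improve SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Loss-adaptive batch size methods see the exact training loss as well as stochastic gradients. This paper determines, up to universal constants, how many gradient computations that extra information can save in high dimension. At constant failure probability it saves none. At small failure probability $\delta$ it can remove the usual factor $\log(1/\delta)$. For smooth convex functions with bounded stochastic gradients, the optimal count drops from $\varepsilon^{-2}\log(1/\delta)$ to $\varepsilon^{-2}+\varepsilon^{-1}\log(1/\delta)$, even if each loss evaluation is charged as a gradient computation. With a bounded $p$-th moment, $p\ge2$, the optimal count is $\varepsilon^{-2}+\varepsilon^{-p/(p-1)}\log(1/\delta)$. The method attaining it makes the same order of model updates as accelerated gradient descent. We also prove matching bounds for strongly convex and non-convex functions, and a lower bound on the number of loss evaluations that a given saving requires.

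## 1 Introduction

Consider minimizing $F(w)=\mathbb E f(w;z)$, where $z$ is a random training example. Sievert and Shah (2019) run mini-batch SGD with batch size proportional to $1/(F(w_k)-F^\star)$, or to $1/\|\nabla F(w_k)\|^2$ for non-convex $F$. Their analysis treats these quantities as exact and free, and they remark that SGD does not receive such information. They use it to reduce model updates. For convex and strongly convex functions, their gradient counts stay at about the level of SGD.

The classical lower bounds do not apply to such a method. With stochastic gradients alone, reaching error $\varepsilon$ with probability $1-\delta$ on a convex function takes order $\varepsilon^{-2}\log(1/\delta)$ samples. The hard instance is a biased coin in one dimension, and two exact loss evaluations solve it.

### 1.1 Contributions

What is the best that any algorithm can do with the exact loss? This paper shows the following.

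- **The loss buys confidence.** If the gradients have more than two bounded moments, exact losses beat the sub-Gaussian rate. For bounded gradients and convex $F$, the error after $N$ gradients improves from $\sqrt{\log(1/\delta)/N}$ to $1/\sqrt N+\log(1/\delta)/N$.
- **This gain is optimal.** We prove matching lower bounds for the three function classes in Sievert and Shah's table, for every moment order $p\in[2,\infty]$ and every $\delta\le1/16$. They hold for any number of loss evaluations that does not grow with the dimension.
- **The gain has a price.** On convex problems, $Q$ loss evaluations save at most a factor $O(Q+1)$.
- **One earlier count cannot hold.** Sievert and Shah state an $O(\varepsilon^{-3})$ gradient count for non-convex functions. No algorithm achieves it, even with bounded gradients and their exact gradient norm oracle.

The reason for the gain is as follows. Large deviations of an average come mostly from its few directions of high variance. Finite differences of the loss give the true gradient along those directions, so they need not be estimated by sampling. What the loss cannot supply is a direction that no sampled gradient has shown. The cost of confidence is therefore the time spent waiting for a rare example.

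Section 3 fixes the model, Section 4 states the results, and Section 5 discusses cost and precision. The appendices contain all proofs.

## 2 Related work

**High-probability bounds.** The best previous counts for bounded gradients, listed in Table 1, follow from Nemirovski et al. (2009), Harvey et al. (2019) and Liu et al. (2023). The convex count is optimal without loss evaluations (see Carmon and Hinder, 2024), and van Parys (2026) studies the best failure exponent of subgradient methods.

Das et al. (2024), Liu (2025) and Zhang et al. (2026) improve the dependence on $\delta$ when the noise is assumed to be spread over many directions. We make no such assumption. Our algorithm uses the loss to remove the directions in which the noise is concentrated.

**Exact values with random gradients.** Gratton et al. (2015) and Cartis and Scheinberg (2018) use exact values to reject bad random steps, and we borrow their counting argument for non-convex functions. With ordinary mini-batches, that argument pays a full batch for each constant factor in $\delta$. Repeating SGD and keeping the best run also pays the factor $\log(1/\delta)$.

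**Non-convex lower bounds.** Drori and Shamir (2020) prove an $\varepsilon^{-4}$ lower bound for SGD. Arjevani et al. (2023) prove it for all algorithms under bounded variance, with an oracle that also returns $F(w)$. As we recall, Jin (2026) announced an extension to bounded noise. We claim no novelty for this exponent. Theorem 7 adapts the gated chains of Carmon et al. (2020) and Arjevani et al. to the oracle and moment condition needed here.

**Borrowed tools.** Our rule for selecting directions is the online PCA rule of Boutsidis et al. (2015). Treating a top eigenspace exactly and sampling the rest is familiar from trace estimation (Meyer et al., 2021). Lemma 9 combines the Gaussian PAC-Bayes argument of Catoni and Giulini (2018), which Das et al. also apply to martingales, with an exponential inequality of the kind used by Fan et al. (2015). The accelerated iteration is that of Lan (2012). Random rotations and rare large gradients are classical lower bound devices (Nemirovski and Yudin, 1983).

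## 3 Preliminaries

Throughout, $F:\mathbb R^d\to\mathbb R$ has a $\beta$-Lipschitz gradient, $\nabla F(w)=\mathbb E\nabla f(w;z)$, and $F^\star=\inf F$. In our hard instances, $z$ ranges over a finite weighted training set.

**Definition 1.** A *gradient computation* at $w$ returns $\nabla f(w;z)$ for a fresh example $z$. A *loss evaluation* returns $F(w)$. An algorithm has budget $(N,Q)$ if, in every dimension, it makes at most $N$ gradient computations and $Q$ loss evaluations. A *model update* is one batch of gradient computations at a common point.

**Definition 2.** We consider three function classes.

- *Convex:* $F$ is convex and has a minimizer $w^\star$ in $\mathcal W=\{\|w\|\le R\}$. The error of $w$ is $F(w)-F^\star$.
- *$\alpha$-SC:* the same, with $F$ being $\alpha$-strongly convex. Write $\kappa=\beta/\alpha$.
- *Smooth:* $F(0)-F^\star\le\Delta$ and $\mathcal W=\{F\le F(0)\}$. The error of $w$ is $\|\nabla F(w)\|$.

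In each class, $(\mathbb E\|\nabla f(w;z)\|^p)^{1/p}\le M$ for all $w\in\mathcal W$, where $p\in[2,\infty]$. Let $q=p/(p-1)\in[1,2]$.

The case $p=2$ corresponds to Sievert and Shah's constant $M_U$. The case $p=\infty$, $q=1$ is that of bounded gradients.

**Definition 3.** An algorithm *succeeds* if its output, or some point where it evaluated the loss, has error at most $\varepsilon$.

For smooth functions, this covers Sievert and Shah's criterion of the smallest gradient norm among the iterates. In the two convex classes, our guarantees are for the output itself.

Let $\delta\le1/16$ and $\ell=\log(1/\delta)$. Table 1 defines a noise-to-accuracy ratio $s$ and an update count $T_\star$ for each class. We assume that $s$ exceeds a universal constant, and that:

- *Convex:* $\varepsilon\le\beta R^2/9$ and $T_\star\le s$.
- *$\alpha$-SC:* $\alpha R\le M/2$, $\varepsilon\le\alpha R^2/9$ and $T_\star\le s$.
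- *Smooth:* $\beta\Delta\le M^2$, and $T_\star$ exceeds a universal constant.

The conditions involving $\varepsilon$ hold for all small $\varepsilon$, and none involves $\delta$. All hidden constants are universal. In particular, they do not depend on $p$ or $d$.

## 4 Convergence

**Table 1.** Gradient computations needed to succeed with probability $1-\delta$, up to constants. The fourth column is the best previous bound even for $p=\infty$. The last column is attained with $O(T_\star)$ model updates.

| Class | $s$ | $T_\star$ | Previous bound | Optimal with exact loss |
|---|---|---|---|---|
| $\alpha$-SC | $M/\sqrt{\alpha\varepsilon}$ | $\sqrt\kappa\log(\alpha R^2/\varepsilon)$ | $s^2\ell$ | $s^2+s^q\ell$ |
| Convex | $MR/\varepsilon$ | $\sqrt{\beta R^2/\varepsilon}$ | $s^2\ell$ | $s^2+s^q\ell$ |
| Smooth | $M/\varepsilon$ | $\beta\Delta/\varepsilon^2$ | $T_\star s^2+s^2\ell$ | $T_\star s^2+s^q\ell$ |

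### 4.1 Model updates

Each algorithm has an integer parameter $m\ge1$ and makes $O(m)$ loss evaluations per model update.

**Theorem 1.** *In the convex class, an algorithm with $O(T_\star)$ model updates outputs a point of error at most $\varepsilon$ with probability at least $1-\delta$, using*
$$N=O\!\left(s^2+s^q\ell+\frac{s^2\ell}{m}\right),\qquad Q=O(mT_\star).$$

**Theorem 2.** *The same statement holds in the $\alpha$-SC class.*

The proofs are in Appendices B.1 and B.2.

**Key Lemma.** Both theorems use the following replacement for the mini-batch average. It runs for $T$ rounds with batch size $B$, so $N=TB$. In round $t$, the optimizer supplies a point $w_t\in\mathcal W$, a weight $a_t\in(0,1]$ and a vector $v_t$, all of which may depend on the past. Set
$$\lambda=M(N/\ell)^{1/p},\qquad \tau=\frac{3NM^2}{m},\qquad h=\frac{M}{\beta\sqrt{N(m+1)}},\qquad S_0=0.$$
Samples are numbered $i=1,\dots,N$ across all rounds. Let $U_i$ be the span of the eigenvectors of $S_i$ with eigenvalue above $\tau$.

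> **Algorithm 1** (round $t$).
>
> 1. For each of the $B$ samples $i$ in this round:
>    - Let $P_i$ be the orthogonal projection onto $V_i=U_{i-1}+\operatorname{span}(v_t)$.
>    - Compute $g_i=\nabla f(w_t;z_i)$ and clip it: $\bar g_i=g_i\min\{1,\lambda/\|g_i\|\}$.
>    - Set $r_i=a_t(I-P_i)\bar g_i$ and $S_i=S_{i-1}+r_ir_i^\top$. Abort if $\dim U_i>m$.
> 2. For an orthonormal basis $(b_j)$ of the last $V_i$, set
> $$\hat g=\sum_j\frac{F(w_t+hb_j)-F(w_t)}{h}\,b_j.$$
> 3. Return $G_t=\frac1B\sum_i(a_tP_i\hat g+r_i)$, summing over this round.

A round makes at most $m+2$ loss evaluations.

**Lemma 3.** *Let $N\ge\ell\ge1$ and $e_t=G_t-a_t\nabla F(w_t)$, and put*
$$\eta=10M\left(\sqrt{\frac{1+\ell/m}{N}}+\Big(\frac{\ell}{N}\Big)^{1/q}\right).$$
*With probability at least $1-3e^{-\ell}$, Algorithm 1 does not abort and*
$$\Big\|\sum_te_t\Big\|\le T\eta,\qquad \sum_t\|e_t\|^2\le T^2\eta^2,\qquad |\langle e_t,v_t\rangle|\le\eta\|v_t\|\ \text{ for all }t.$$

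For an ordinary average, $\ell$ would appear in place of $\ell/m$. The proof is in Appendix A. The same estimate also handles non-convex functions.

**Theorem 4.** *In the smooth class, an algorithm with $O(T_\star)$ model updates succeeds with probability at least $1-\delta$, using*
$$N=O\!\left(T_\star s^2+s^q\ell+\frac{s^2\ell}{m}\right),\qquad Q=O(mT_\star).$$

**Corollary 5.** *Suppose $F$ in the smooth class satisfies the Polyak–Łojasiewicz (PL) inequality $\|\nabla F\|^2\ge2\alpha(F-F^\star)$, with $\alpha\le\beta$. Let $\varepsilon\le\Delta/2$ and $s=M/\sqrt{\alpha\varepsilon}$. Then $O(\kappa\log(\Delta/\varepsilon))$ model updates and $O(\kappa s^2+s^q\ell)$ gradient computations give $F(w)-F^\star\le\varepsilon$ with probability at least $1-\delta$.*

Both are proved in Appendix B.3.

### 4.2 Number of gradient computations

The lower bounds apply to all randomized algorithms. They remain true if $F^\star$ is known and each loss evaluation also returns $\|\nabla F(w)\|$. They therefore cover both batch size rules of Sievert and Shah.

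**Theorem 6.** *In each of the three classes, an algorithm with budget $(N,Q)$ that succeeds on every instance with probability at least $1-\delta$ has*
$$N=\Omega\!\left(s^2+s^q\ell+\frac{s^2\ell}{Q+1}\right).$$

**Theorem 7.** *In the smooth class, such an algorithm also has $N=\Omega(T_\star s^2)=\Omega(\beta\Delta M^2/\varepsilon^4)$, even for $p=\infty$.*

The proofs are in Appendix C.

**Corollary 8.** *The last column of Table 1 is the optimal order of $N$. It is also the optimal order of $N+Q$.*

*Proof.* Theorems 6 and 7 give the lower bounds. In the two convex classes take $m=\lceil\ell\rceil$, so that $Q=O(\ell T_\star)=O(s\ell)$. In the smooth class take $m=\lceil\ell/T_\star\rceil$, so that $Q=O(T_\star+\ell)$. ∎

For example, take convex $F$, bounded gradients and $\delta=e^{-s}$. Without the loss, order $s^3$ gradients are necessary. With it, order $s^2$ queries of both kinds suffice, the same order as for $\delta=1/16$. When $p=2$, the loss does not improve on $s^2\ell$ at any confidence level.

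When $\beta R^2/\varepsilon$ is bounded, Theorem 1 uses $Q=O(m)$. In that case Theorem 6 gives the exact tradeoff between $N$, $Q$ and $\delta$, for all $Q$ above a constant.

Theorem 7 rules out the $O(\varepsilon^{-3})$ count of Sievert and Shah (2019, Cor. 7). Their proof bounds $1/\|\nabla F(w_k)\|^2$ by a multiple of $1/\varepsilon$, while the stopping criterion gives only $1/\varepsilon^2$.

## 5 Practical considerations

These results concern oracle complexity. If evaluating the loss takes a pass over the data, it may cost nearly as much as a full gradient, and we claim no wall-clock gain there. Algorithm 1 also maintains an eigendecomposition.

The method does not depend on infinite precision. An error of $\beta h^2/4$ in each loss value changes each difference quotient by at most $\beta h/2$. The proof of Lemma 3 allows for this.

Mini-batch losses, such as those in Sievert and Shah's RadaDamp, cannot replace the exact loss. In the instances behind Theorem 6, one gradient reveals the whole function $f(\cdot;z)$. A method that sees only sampled losses and gradients thus has $Q=0$, and needs $\Omega(s^2\ell)$ examples to output a good point.

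## 6 Conclusion & Future work

In high dimension, the exact loss leaves the constant-confidence gradient complexity unchanged, and it lowers the cost of confidence from $s^2\ell$ to $s^q\ell$.

The number of loss evaluations is not fully settled. On convex problems, saving a factor $m$ needs $\Omega(m)$ evaluations in total, while our method uses $O(m)$ per model update. We do not know which is right when $T_\star$ is large. We also make no claim that the dependence on $\kappa$ in Corollary 5 is optimal.

## References

- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.*
- Boutsidis, Garber, Karnin, Liberty (2015). Online principal components analysis. *SODA.*
- Carmon, Duchi, Hinder, Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.*
- Carmon, Hinder (2024). The price of adaptivity in stochastic convex optimization. *COLT.*
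- Cartis, Scheinberg (2018). Global convergence rate analysis of unconstrained optimization methods based on probabilistic models. *Math. Program.*
- Catoni, Giulini (2018). Dimension-free PAC-Bayesian bounds for the estimation of the mean of a random vector. Preprint.
- Das, Nagaraj, Pal, Suggala, Varshney (2024). Near-optimal streaming heavy-tailed statistical estimation with clipped SGD. arXiv:2410.20135.
- Drori, Shamir (2020). The complexity of finding stationary points with stochastic gradient descent. *ICML.*
- Fan, Grama, Liu (2015). Exponential inequalities for martingales with applications. *Electron. J. Probab.*
- Gratton, Royer, Vicente, Zhang (2015). Direct search based on probabilistic descent. *SIAM J. Optim.*
- Harvey, Liaw, Plan, Randhawa (2019). Tight analyses for non-smooth stochastic gradient descent. *COLT.*
- Jin (2026). A tight lower bound for smooth nonconvex stochastic optimization with bounded gradient noise. Preprint; cited from memory.
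- Lan (2012). An optimal method for stochastic composite optimization. *Math. Program.*
- Liu (2025). Clipped gradient methods for nonsmooth convex optimization under heavy-tailed noise: a refined analysis. arXiv:2512.23178.
- Liu, Nguyen, Nguyen, Ene, Nguyen (2023). High probability convergence of stochastic gradient methods. *ICML.*
- Meyer, Musco, Musco, Woodruff (2021). Hutch++: optimal stochastic trace estimation. *SOSA.*
- Nemirovski, Juditsky, Lan, Shapiro (2009). Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*
- Nemirovski, Yudin (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley.
- Sievert, Shah (2019). Improving the convergence of SGD through adaptive batch sizes. arXiv:1910.08222.
- van Parys (2026). A stochastic subgradient method with optimal failure exponent. arXiv:2609.37425.
- Zhang, Wu, Zhang, Li, Zheng, Fang, Li, Lin (2026). Sharp high-probability statistical rates for heavy-tailed nonsmooth convex optimization. arXiv:2610.00260.

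## A Gradient estimate bounds

Write $\mathbb E_{i-1}$ for expectation given everything before sample $i$. The next lemma needs an operator norm bound only on the *observed* second moments, which Algorithm 1 controls deterministically.

**Lemma 9.** *Let $r_1,\dots,r_N$ be adapted vectors in a Euclidean space. Suppose that, almost surely, $\|r_i\|\le\lambda$, $\sum_i\mathbb E_{i-1}\|r_i\|^2\le A$ and $\|\sum_ir_ir_i^\top\|\le\nu$. Then with probability at least $1-e^{-\ell}$,*
$$\Big\|\sum_i(r_i-\mathbb E_{i-1}r_i)\Big\|\le\frac{2\sum_i\|r_i\|^2}{\sqrt A}+\frac32\sqrt A+2\sqrt{\nu\ell}+4\lambda\ell .$$

*Proof.* Let $\phi$ be truncation to $[-\frac12,\frac12]$. For a vector $\theta$, put $X_i=\phi(\langle\theta,r_i\rangle)$ and
$$Z(\theta)=\sum_i\big(X_i-\mathbb E_{i-1}X_i-\langle\theta,r_i\rangle^2\big).$$
For $|x|\le\frac12$ we have $e^{x-x^2}\le1+x$, so $\mathbb E_{i-1}e^{X_i-X_i^2}\le e^{\mathbb E_{i-1}X_i}$. Since $X_i^2\le\langle\theta,r_i\rangle^2$, it follows that $\mathbb Ee^{Z(\theta)}\le1$.

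Set $b=\min\{\sqrt{\ell/\nu},1/(4\lambda)\}$, $\rho^2=b/\sqrt A$ and $\pi_u=\mathcal N(bu,\rho^2I)$. By Markov's inequality, $\int e^Zd\pi_0\le e^\ell$ with probability at least $1-e^{-\ell}$. On this event, the Donsker–Varadhan inequality gives, for all unit vectors $u$ at once,
$$\int Z\,d\pi_u\le\ell+\mathrm{KL}(\pi_u\|\pi_0)=\ell+\frac{b^2}{2\rho^2}.$$

If $|y|\le\frac14$, then $|\phi(y+x)-(y+x)|\le(|x|-\frac14)_+\le x^2$. Hence, for $\|r\|\le\lambda$,
$$\Big|\int\phi(\langle\theta,r\rangle)\,d\pi_u-b\langle u,r\rangle\Big|\le\rho^2\|r\|^2.$$
Also $\int\langle\theta,r\rangle^2d\pi_u=b^2\langle u,r\rangle^2+\rho^2\|r\|^2$. Substituting both facts,
$$b\Big\langle u,\sum_i(r_i-\mathbb E_{i-1}r_i)\Big\rangle\le b^2\nu+\rho^2\Big(2\sum_i\|r_i\|^2+A\Big)+\frac{b^2}{2\rho^2}+\ell.$$
Divide by $b$, maximize over $u$, and use $b\nu+\ell/b\le2\sqrt{\nu\ell}+4\lambda\ell$. ∎

### A.1 Proof of Lemma 3

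After an abort, set all later $r_i$ to zero.

*Operator norm.* Since $r_i\perp U_{i-1}$, the matrix $S_i$ agrees with $S_{i-1}$ on $U_{i-1}$. It also preserves $U_{i-1}^\perp$, where its norm is at most $\tau+\lambda^2$. By induction,
$$U_{i-1}\subseteq U_i,\qquad\|S_i\|\le\tau+\lambda^2.\tag{1}$$

*Trace.* The variables $Y_i=\|r_i\|^2/\lambda^2$ lie in $[0,1]$ and have conditional mean at most $M^2/\lambda^2$. So $\mathbb E_{i-1}e^{Y_i}\le e^{2M^2/\lambda^2}$. With probability at least $1-e^{-\ell}$,
$$\operatorname{tr}S_N\le2NM^2+\lambda^2\ell\le3NM^2,$$
where the last step uses $p\ge2$ and $N\ge\ell$. On this event $\dim U_N\le\operatorname{tr}S_N/\tau\le m$, so there is no abort.

*Decomposition.* The projection $P_i$ is fixed before sample $i$ is drawn. Summing over round $t$,
$$Be_t=\sum_i(r_i-\mathbb E_{i-1}r_i)+\sum_ia_t(I-P_i)\big(\mathbb E_{i-1}\bar g_i-\nabla F(w_t)\big)+\sum_ia_tP_i\big(\hat g-\nabla F(w_t)\big).$$

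Each term of the second sum has norm at most $M^p/\lambda^{p-1}=\lambda\ell/N$. It is zero when $p=\infty$.

By (1), the spaces $V_i$ within a round are nested. Each difference quotient is within $\beta h/2$ of its directional derivative. So each term of the third sum has norm at most $\beta h\sqrt{m+1}=M/\sqrt N$, with a factor of two to spare. The first two sums are orthogonal to $v_t$, which proves the bound on $\langle e_t,v_t\rangle$.

*Concentration.* Apply Lemma 9 with $A=NM^2$ and $\nu=\tau+\lambda^2$. On the trace event, its bound is at most
$$7.5M\sqrt N+2M\sqrt{3N\ell/m}+6\lambda\ell\le9M\sqrt{N(1+\ell/m)}+6\lambda\ell.$$
Over all rounds, the other two sums add at most $\lambda\ell+M\sqrt N$. The total is at most $N\eta$. Dividing by $B$ gives $\|\sum_te_t\|\le T\eta$.

Now apply Lemma 9 in $(\mathbb R^d)^T$, placing each $r_i$ in the copy of $\mathbb R^d$ belonging to its round. The second moment matrix is block diagonal with blocks $\preceq S_N$, so the same $A$ and $\nu$ work. The same calculation gives $\|(e_1,\dots,e_T)\|\le T\eta$. A union bound over the three events completes the proof. ∎

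## B Convergence

For $s\ge1$ and $0<c\le1$, the definition of $\eta$ and $q\le2$ give
$$N\ge(20/c)^2\big(s^2+s^q\ell+s^2\ell/m\big)\quad\Longrightarrow\quad\eta\le cM/s.\tag{2}$$

### B.1 Proof of Theorem 1

Start from any $x_1\in\mathcal W$ with $\|x_1-w^\star\|\le D$. Let $\Pi$ be the projection onto $\mathcal W\cap\{\|w-x_1\|\le D\}$. Put $a_t=t/T$, $A_t=a_1+\dots+a_t$, $A_0=0$ and $y_0=x_1$, and iterate
$$w_t=\frac{A_{t-1}y_{t-1}+a_tx_t}{A_t},\qquad x_{t+1}=\Pi(x_t-\gamma G_t),\qquad y_t=\frac{A_{t-1}y_{t-1}+a_tx_{t+1}}{A_t}.$$
Here $G_t$ comes from Algorithm 1 with $v_t=x_t-x_1$, and $\gamma=\min\{T/(4\beta),D/(T\eta)\}$. Output $y_T$, or $x_1$ after an abort.

We have $y_t-w_t=a_t(x_{t+1}-x_t)/A_t$ and $a_t^2/A_t\le2/T$. Smoothness at $w_t$, followed by convexity, gives
$$A_tF(y_t)\le A_{t-1}F(y_{t-1})+a_tF^\star+\langle G_t-e_t,x_{t+1}-w^\star\rangle+\frac\beta T\|x_{t+1}-x_t\|^2.$$
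The projection step and Young's inequality give
$$\langle G_t,x_{t+1}-w^\star\rangle\le\frac{\|x_t-w^\star\|^2-\|x_{t+1}-w^\star\|^2-\|x_{t+1}-x_t\|^2}{2\gamma},$$
$$-\langle e_t,x_{t+1}-w^\star\rangle\le\gamma\|e_t\|^2+\frac{\|x_{t+1}-x_t\|^2}{4\gamma}+\langle e_t,w^\star-x_1\rangle-\langle e_t,v_t\rangle.$$
Since $\beta/T\le1/(4\gamma)$, the terms in $\|x_{t+1}-x_t\|^2$ have a nonpositive total. Summing over $t$, on the event of Lemma 3,
$$A_T\big(F(y_T)-F^\star\big)\le\frac{D^2}{2\gamma}+\gamma T^2\eta^2+2DT\eta\le\frac{2\beta D^2}{T}+\frac72DT\eta.$$
As $A_T\ge T/2$,
$$F(y_T)-F^\star\le\frac{4\beta D^2}{T^2}+7D\eta.$$

Take $T=\lceil\sqrt{8\beta D^2/\varepsilon}\rceil$. Choose $N$ by (2) with $c=1/14$, $s=MD/\varepsilon$ and $\ell+2$ in place of $\ell$, rounding up to a multiple of $T$. The error is then at most $\varepsilon$ with probability at least $1-\delta$. The theorem is the case $x_1=0$, $D=R$. ∎

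### B.2 Proof of Theorem 2

Restart the method of B.1 from its own output. Stage $j$ uses $D_j^2=2^{1-j}R^2$ and target error $\varepsilon_j=\alpha D_j^2/4$. If it succeeds, strong convexity puts its output within $D_{j+1}$ of $w^\star$.

Stop at the first $J$ with $\varepsilon_J\le\varepsilon$. Then $J=O(\log(\alpha R^2/\varepsilon))$, and each stage makes $O(\sqrt\kappa)$ updates.

Give stage $J-i$ failure probability $2^{-i-1}\delta$, so its confidence parameter is at most $\ell+i+1$. Its ratio $MD_{J-i}/\varepsilon_{J-i}$ lies between $1$ and $3s2^{-i/2}$. The total number of gradients is therefore
$$O\Big(T_\star+\sum_{i\ge0}2^{-i/2}\big[s^2+(s^q+s^2/m)(\ell+i+1)\big]\Big)=O\big(s^2+s^q\ell+s^2\ell/m\big).\qquad∎$$

### B.3 Proof of Theorem 4 and Corollary 5

Start at $0$ and make $T=2\lceil3T_\star\rceil$ updates. Put $\ell'=3+2\ell/T$. At the current point $w$, run a fresh one-round copy of Algorithm 1 with $a_1=1$, $v_1=0$ and confidence parameter $\ell'$. Choose its batch size by (2) with $c=\frac12$.

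Call the update *accurate* if it returns $G$ with $\|G-\nabla F(w)\|\le\varepsilon/2$. Given the past, this has probability at least $1-3e^{-\ell'}$. Move to $w-G/\beta$ if there was no abort and the loss does not increase, and otherwise stay. All iterates thus lie in $\mathcal W$.

Smoothness gives
$$F(w-G/\beta)\le F(w)-\frac{\|\nabla F(w)\|^2-\|G-\nabla F(w)\|^2}{2\beta}.$$
Suppose every iterate has gradient norm above $\varepsilon$. Then each accurate update lowers the loss by more than $3\varepsilon^2/(8\beta)$, so at most $8T_\star/3<T/2$ updates are accurate. A union bound over the sets of $T/2$ inaccurate updates shows that this has probability at most
$$2^T(3e^{-\ell'})^{T/2}\le e^{-\ell}.$$
Since $T\ell'=3T+2\ell$, the batch sizes sum to the stated $N$. This proves Theorem 4, using only $s\ge1$ and $T_\star\ge1$.

For Corollary 5, run this method in stages, with $m=\lceil\ell\rceil$. Stage $j$ has gap bound $\Delta_j=2^{1-j}\Delta$ and gradient target $\sqrt{\alpha\Delta_j}$, so its $T_\star$ equals $\kappa$. On success, the PL inequality gives some iterate a gap of at most $\Delta_j/2$. The loss never increases, so the last iterate satisfies the same bound. Assign failure probabilities and sum the costs as in B.2. ∎

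## C Lower bounds

We treat the output as a final query. The *candidates* are the output and the points where the loss was evaluated, so there are at most $Q+1$ of them. Two standard facts show that exact inner products reveal little about a random direction.

**Lemma 10.** *Let $u$ be uniform on the unit sphere of $\mathbb R^d$. Choose $k<d$ vectors in sequence, each from independent randomness and the inner products of $u$ with the earlier ones. The projection $P$ onto their span satisfies $\mathbb E\|Pu\|^2\le k/(d-k)$.*

*Proof.* Orthonormalize the vectors as they arrive, padding if necessary, to get $b_1,\dots,b_k$. Condition on the randomness and on $\langle u,b_1\rangle,\dots,\langle u,b_{i-1}\rangle$. This fixes $b_i$. By induction, the remaining component of $u$ is uniform on a sphere of radius at most one in dimension $d-i+1$. So $\mathbb E\langle u,b_i\rangle^2\le1/(d-k)$. ∎

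**Lemma 11.** *Let $u_1,\dots,u_n$ be a uniformly random orthonormal family in $\mathbb R^d$. Consider at most $k$ adaptive queries, each of which may "open" some of the $u_j$. Suppose the set opened by a query $w$ is determined by $w$, the numbers $\langle u_j,w\rangle$ and independent randomness. Suppose the reply is determined by these and the opened vectors.*

*Fix $\xi>0$. With probability $1-o(1)$ as $d\to\infty$, every query $w$ has $|\langle u_j,w\rangle|\le\xi\|w\|$ for all $u_j$ not opened by an earlier query.*

*Proof.* Fix $j$, and condition on the other vectors and all other randomness. Then $u_j$ is uniform on a sphere in dimension $d-n+1$. Until it is opened, it affects the interaction only through inner products with queries. Apply Lemma 10 to the projections of those queries on this subspace. Markov's inequality and a union bound over $j$ bound the failure probability by $nk/(\xi^2(d-n+1-k))$. ∎

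### C.1 Proof of Theorem 6

Let $z$ be a random vector whose mean $w^\star$ has norm $r$, and set
$$f(w;z)=\frac\mu2\big(\|w\|^2-2\langle z,w\rangle+r^2\big),\qquad F(w)=\frac\mu2\|w-w^\star\|^2.$$
Here $F^\star=0$. A gradient computation reveals exactly $z$. The loss and gradient norm at $w$ reveal only $\langle w^\star,w\rangle$.

Choose the parameters as follows.

| Class | $\mu$ | $r$ |
|---|---|---|
| Convex | $9\varepsilon/R^2$ | $R$ |
| $\alpha$-SC | $\alpha$ | $3\sqrt{\varepsilon/\alpha}$ |
| Smooth | $\beta$ | $3\varepsilon/\beta$ |

By the assumptions of Section 3, $F$ lies in its class and $\mu\|w\|\le M/2$ on $\mathcal W$. The moment condition therefore holds if $(\mathbb E\|z\|^p)^{1/p}\le\sigma r$, where $\sigma=M/(2\mu r)\ge s/18$.

In each class, success requires a candidate at distance less than $r/2$ from $w^\star$. Rescale so that $r=1$. We use one distribution for each term of the bound.

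*The term $s^2$.* Let $n=\lfloor\sigma^2\rfloor$ and take $u_1,\dots,u_n$ as in Lemma 11. Let $z=\sqrt n\,u_j$ for uniform $j$, so $w^\star=n^{-1/2}\sum_ju_j$. Each gradient computation opens one vector. If $N\le n/2$, at least $n/2$ vectors are never opened.

A successful candidate has norm at most $3/2$. On the event of Lemma 11 with $\xi=1/(6\sqrt n)$, every candidate of such norm satisfies
$$\|w-w^\star\|^2\ge\frac n2\Big(\frac{3}{4\sqrt n}\Big)^2>\frac14.$$
The algorithm thus fails with probability $1-o(1)$. Hence $N>n/2$.

*The term $s^q\ell$.* Let $u$ be a uniform unit vector. Let $z=\sigma^qu$ with probability $\sigma^{-q}\le\frac12$, and $z=0$ otherwise. Then $w^\star=u$ and $(\mathbb E\|z\|^p)^{1/p}=\sigma$.

With probability at least $\exp(-2N\sigma^{-q})$, every sample is zero and $u$ is never opened. On the event of Lemma 11 with $\xi=\frac12$, no candidate is then within $\frac12$ of $u$. Letting $d\to\infty$ gives $\delta\ge\exp(-2N\sigma^{-q})$, so $N\ge\sigma^q\ell/2$.

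*The term $s^2\ell/(Q+1)$.* Let $d=4(Q+1)$. If $d>\sigma/2$, then $\sigma^2\ell/(Q+1)<8\sigma^q\ell$ and the previous bound suffices. Otherwise, let $u$ be a uniform unit vector in $\mathbb R^d$ and let $\mathbf e_j$ be the standard basis. Define
$$\Pr(z=\pm\sigma\mathbf e_j\mid u)=\frac{1\pm d\langle u,\mathbf e_j\rangle/\sigma}{2d},\qquad j=1,\dots,d.$$
Then $w^\star=u$ and $\|z\|=\sigma$.

Let $\mathbb P$ be the joint law of $u$, the $N$ samples and the algorithm's randomness. Let $\mathbb P_0$ be the law in which the samples are instead uniform on $\{\pm\sigma\mathbf e_j\}$ and independent of $u$. Loss evaluations are answered using $u$ under both laws. Since $-\log(1-x)\le2x$ on $[0,\frac12]$,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P)=-\frac N{2d}\,\mathbb E\sum_j\log\Big(1-\frac{d^2\langle u,\mathbf e_j\rangle^2}{\sigma^2}\Big)\le\frac{Nd}{\sigma^2}.$$

Let $P$ be the projection onto the span of the candidates. Under $\mathbb P_0$, Lemma 10 gives $\mathbb E\|Pu\|^2\le\frac13$. Success requires $\|Pu\|^2>\frac34$, so $\mathbb P_0(\text{failure})\ge\frac12$. On the other hand, $\mathbb P(\text{failure})\le\delta$. The data processing inequality gives
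$$\frac{Nd}{\sigma^2}\ge\frac\ell2-\log2\ge\frac\ell4.$$
Hence $N\ge\sigma^2\ell/(16(Q+1))$. ∎

### C.2 Proof of Theorem 7

*Construction.* Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Let $\varphi(y)=7+4\arctan y$. Then $0<\varphi<14$, and $y-\varphi'(y)\le-1$ for all $y\le1$.

For integers $1\le T\le n$, take uniformly random orthonormal vectors $u_{t,j}$ with $t\le T$ and $j\le n$. Those with first index $t$ form *block* $t$. Put $y_{t,j}=\sqrt n\langle u_{t,j},w\rangle$, $\Gamma_0=1$, and
$$\Psi_t=\frac1n\sum_j\psi(y_{t,j}),\quad\Phi_t=\frac1n\sum_j\varphi(y_{t,j}),\quad\Gamma_t=\psi(\Psi_t),\quad\Lambda_t=\Gamma_{t-1}\prod_{i=t}^T(1-\Gamma_i).$$
Define
$$H=-\sum_{t=1}^T\Gamma_{t-1}\Phi_t,\qquad H_j=H-\sum_{t=1}^T\Lambda_t\big(\varphi(y_{t,j})-\Phi_t\big),\qquad\chi=1-\psi\Big(\frac{\|w\|^2}{4\rho^2}\Big).$$
The training set has $n$ equally likely examples, with $f(w;j)=\chi H_j+\|w\|^2/2$. The $H_j$ average to $H$, so $F=\chi H+\|w\|^2/2$. Note that $\chi=1$ for $\|w\|\le\rho$ and $\chi=0$ for $\|w\|\ge\sqrt2\rho$.

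*Regularity.* The functions $\Gamma_t$ and $\Phi_t$ depend only on the projection of $w$ on block $t$. Their values, gradient norms and Hessian norms are $O(1)$. Terms of $H$ whose indices have the same parity involve orthogonal blocks. Hence
$$|H|=O(T),\qquad\|\nabla H\|=O(\sqrt T),\qquad\|\nabla^2H\|=O(1).$$
Also $\|\nabla\chi\|=O(1/\rho)$ and $\|\nabla^2\chi\|=O(1/\rho^2)$. So there are universal constants $C_1$ and $L_0$ such that, for every $\rho\ge\sqrt T$, we have $\|\nabla(\chi H)\|\le C_1\sqrt T$ and $F$ is $L_0$-smooth.

Set $\rho=(C_1+1)\sqrt T$. Since $F(0)\le0$, we get $F(0)-F^\star=O(T)$ and $\|w\|=O(\sqrt T)$ on $\mathcal W$.

For any values of $\Gamma_1,\dots,\Gamma_T$ in $[0,1]$, the $\Lambda_t$ are nonnegative and their sum telescopes to $1-\Gamma_T\le1$. Viewed as a function of these values, $H_j-H$ is bounded by $14$ and affine in each. Its partial derivatives are therefore at most $28$ in absolute value.

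The vectors $\nabla\Gamma_i$ are orthogonal, so they contribute $O(\sqrt T)$ to $\nabla(H_j-H)$. The factors $\varphi(y_{t,j})-\Phi_t$ contribute $O(\sqrt n)\sum_t\Lambda_t$. Thus $\|\nabla f(w;j)\|=O(\sqrt n)$ on $\mathcal W$ for every $j$.

*Large gradients.* If $\|w\|\ge\rho$, then $\|\nabla F(w)\|\ge\rho-C_1\sqrt T\ge1$.

Suppose instead that $\|w\|<\rho$ and $\Psi_T<\frac12$. Let $t$ be the first index with $\Psi_t<\frac12$. Then $\Gamma_{t-1}=1$, and more than $n/2$ indices $j$ have $y_{t,j}<\frac12$. Every term of $H$ is nonincreasing in $y_{t,j}$, so for these indices
$$\langle\nabla F(w),u_{t,j}\rangle\le\frac{y_{t,j}-\varphi'(y_{t,j})}{\sqrt n}\le-\frac1{\sqrt n}.$$
In both cases, $\|\nabla F(w)\|\ge1/\sqrt2$.

*Slow progress.* At a query $w$, let $k$ be the last index with $\Psi_k>\frac14$, or $0$ if there is none. For $i>k$, both $\Gamma_i$ and its gradient vanish at $w$. We may therefore set these $\Gamma_i$ to zero when computing $H_j(w)$ and $\nabla H_j(w)$. The terms with $t=k+1$ then combine to $-\Gamma_k\varphi(y_{k+1,j})$, and later terms vanish.

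Accordingly, a gradient computation with example $j$ at $\|w\|\le2\rho$ opens blocks $1,\dots,k$ and, if $k<T$, the single vector $u_{k+1,j}$. Other gradient computations return $w$ and open nothing. Loss evaluations also open nothing, because $F(w)$ and $\|\nabla F(w)\|$ are functions of $\|w\|$ and the $y_{t,j}$.

Apply Lemma 11 with $\xi=1/(8\rho\sqrt n)$. On its event, every query with $\|w\|\le2\rho$ has $\psi(y_{t,j})=0$ for all unopened vectors. Call a block *ready* once more than $n/4$ of its vectors are open. Such a query can have $\Psi_t>\frac14$ only if block $t$ is already ready.

Each gradient computation therefore opens at most one vector outside the ready blocks. That vector lies in block $1$ or in the successor of a ready block. So blocks become ready in order, and each takes more than $n/4$ computations. If $N\le Tn/4$, block $T$ is never ready, and every query has $\|\nabla F\|\ge1/\sqrt2$. This happens with probability $1-o(1)$.

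*Scaling.* Replace $f(w;j)$ by
$$\frac{4L_0\varepsilon^2}{\beta}\,f\Big(\frac{\beta w}{2L_0\varepsilon};j\Big).$$
This makes $F$ $\beta$-smooth and multiplies all gradients by $2\varepsilon$. Take $T=\lfloor c\beta\Delta/\varepsilon^2\rfloor$ and $n=\lfloor cM^2/\varepsilon^2\rfloor$ for a small universal $c$. Then $1\le T\le n$, the initial gap is at most $\Delta$, and the gradients are bounded by $M$ on $\mathcal W$.

If $N\le Tn/4$, then with probability $1-o(1)$ every query has gradient norm at least $\sqrt2\,\varepsilon$. Hence $N>Tn/4=\Omega(\beta\Delta M^2/\varepsilon^4)$. ∎
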